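# REPAIR: Re-Pairing Effect Neighborhoods for Minimax Two-Stage CATE Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner of the conditional average treatment effect (CATE) can gain accuracy by pooling units that share an effect but lie far apart in covariate space. These units must be found from data, and a graph built from plug-in estimates can pass their error on to the final fit. We show that the graph can be learned at the optimal statistical cost whenever a smooth score ranks the effects. The CATE is $h\circ g$, where the score $g$ on $[0,1]^d$ is $\beta$-Hölder, the link $h$ is nondecreasing, and both are unknown. Our estimator, REPAIR, selects pairs by checking subgroup averages and uses its current fit only to choose the subgroups. Each round shrinks the inherited error. In fixed dimension it runs in polynomial time and is minimax optimal up to logarithms and a doubly robust nuisance term. For links of smoothness $\gamma\ge1$, it attains the composite-function rate $n^{-2\gamma/(2\gamma+1)}+n^{-2\beta/(2\beta+d)}$. For links with arbitrary jumps and scores without critical points, we determine the minimax rate, which has three regimes. A learned graph matches an oracle that knows $g$ exactly when $\beta\ge\gamma d$ in the first case and $\beta\ge2d-1$ in the second.

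## 1 Introduction

The CATE describes how the benefit of a treatment depends on covariates. Two-stage learners estimate it by regressing a noisy pseudo-outcome on those covariates (Kennedy, 2023). Averaging over nearby covariate values reduces the noise, but uses only a small part of the population that shares a given effect.

NEAR (Anonymous, 2027) reaches the rest of that population through a graph that joins units with similar plug-in CATE estimates. Its analysis bounds the true effect variation along the edges by the plug-in error. In its synthetic experiment, an oracle graph built from the true effects lowers the error from 0.47 to 0.27. The paper does not determine how much of the oracle's advantage is attainable, and it leaves graph updates for future work.

Fusing units with equal fitted values need not improve the order of the error. Let $X$ be uniform, $\tau(x)=x_1$, and $\widetilde\tau(x)=x_1+\delta\cos(2\pi x_2)$ with $\delta\le1/4$. Given any value of $\widetilde\tau$ in $[\delta,1-\delta]$, the effect has variance $\delta^2/2$. Every function of $\widetilde\tau$ therefore keeps at least half of the plug-in risk. We ask:

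> *When can a graph learned from the data do as well as an oracle graph, and can an efficient sequence of graph updates find it?*

We answer both parts for CATEs that are ranked by a smooth score. The key observation is that misaligning two regions produces effect differences of known sign on simple subgroups. Subgroup averages can therefore expose errors far below the pointwise accuracy of the current fit.

**Contributions.**

1. We give a pair-selection rule whose mismatch is a vanishing fraction of the current estimation error, plus a term that does not involve that error (Lemma 1).
2. We iterate the rule and prove an oracle inequality. Learning $M$ local scores and a shared monotone link with $s$ pieces costs $(M+s)/n$ up to logarithms, in polynomial time (Theorem 1).
3. We obtain matching upper and lower bounds for smooth links and for links with jumps. They give the exact smoothness at which the oracle's advantage disappears (Theorems 2 and 3).

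## 2 Related Work

**Regularizing by effect similarity.** NEAR, the causal fused lasso (Padilla et al., 2026), and causal isotonic calibration (van der Laan et al., 2023) pool units along a fitted score that is then held fixed. Rank-Learner (Arno et al., 2026) targets the ordering of effects. We learn the ordering and the effect values together.

**Composite regression.** Juditsky et al. (2009) study $h\circ g$ under the supremum norm and construct local estimators for smoothness at most two. For a Lipschitz link and $\beta>1$, their squared-error rate is $n^{-2/(3+(d-1)/\beta)}$ up to logarithms, which is always slower than $n^{-2/3}$. Baraud & Birgé (2014) obtain the faster integrated rate by model selection, and present their estimators as theoretical benchmarks. Schmidt-Hieber (2020) obtains it from near-global minimizers of a neural network loss. These works do not need monotonicity. Thus the rate in Theorem 2 is known, and our contribution is to attain it in polynomial time for every monotone link.

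Recent algorithms for nonlinear indices use local index estimates or the geometry of an underlying curve or manifold (Kereta et al., 2019; Wu & Maggioni, 2024, 2026; Kokot et al., 2026; Saidi & Kuchibhotla, 2026). We know of none that attains the composite rate over a full Hölder ball of scores. For a single jump, the rate $n^{-\beta/(\beta+d-1)}$ is classical (Korostelev & Tsybakov, 1993). The three-regime rate in Theorem 3 appears to be new.

**Nonlocal and iterative methods.** Comparing distant patches comes from nonlocal means (Buades et al., 2005), whose gap to oracle weights is studied by Arias-Castro et al. (2012). Refining neighborhoods with the current fit follows Polzehl & Spokoiny (2000) and Hristache et al. (2001). Our checks adapt minimum-distance selection (Yatracos, 1985) and multiscale normalization (Dümbgen & Spokoiny, 2001). The fact that a monotone link preserves the sign of a score error also drives Isotron (Kalai & Sastry, 2009). The new ingredient is Lemma 1, which turns these signed checks into a contraction in squared error.

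## 3 Problem Setup

**Causal framework and pseudo-outcomes.** We observe $n$ independent copies of $(X,A,Y)$, with binary treatment $A$. Under consistency, unconfoundedness, and overlap, the CATE is $\tau=\mu_1-\mu_0$, where $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. Let $e$ be the propensity score.

**Assumption 1 (Sampling and nuisance estimates).** *The law $\nu$ of $X$ has an unknown density between $1/\Lambda$ and $\Lambda$ on $[0,1]^d$, with $d\ge2$, and $|Y|\le1$. The nuisance estimates come from an independent sample and satisfy $|\widehat\mu_a|\le1$ and $q_0\le\widehat e\le1-q_0$ for a constant $q_0>0$.*

We condition on the nuisance estimates. The doubly robust pseudo-outcome

$$Z=\widehat\mu_1-\widehat\mu_0+\frac{A(Y-\widehat\mu_1)}{\widehat e}-\frac{(1-A)(Y-\widehat\mu_0)}{1-\widehat e}$$

has regression function $m=\tau+b$, where

$$b=(\widehat e-e)\left\{\frac{\widehat\mu_1-\mu_1}{\widehat e}+\frac{\widehat\mu_0-\mu_0}{1-\widehat e}\right\}.$$

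Put $\zeta=\|b\|_\infty$, which is zero when the propensity is known. In the method and the upper-bound proofs, we divide $Z$ and $\tau$ by a constant so that $|Z|\le1$. Write $\|f\|_U^2=\int_Uf^2\,d\nu$. The CATE risk is $\mathcal R(f)=\int(f-\tau)^2\,d\nu$.

**Effects ranked by a smooth score.** Let $\|\cdot\|_{C^\beta}$ be the maximum of the supremum norms of derivatives of order less than $\beta$ and the Hölder seminorms at the top order. Suppose that $\tau=h\circ g$, with $\|g\|_{C^\beta}\le1$ and $h:[-1,1]\to[-1,1]$ nondecreasing. We consider two classes.

- In $\mathcal T_{\beta,\gamma}$, with $\beta>0$ and $\gamma\ge1$, the link satisfies $\|h\|_{C^\gamma}\le1$. Neither $h'$ nor $\nabla g$ is bounded away from zero.
- In $\mathcal T_{\beta,\mathrm{jump}}$, with $\beta>1$, the link has no further restriction and $|\nabla g|\ge1/4$.

Jumps require some condition on the level sets, since every closed set is the zero set of a smooth function. Our *oracle* knows $g$ and joins units with nearly equal scores.

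## 4 Method

Fix a degree $D$ and a family $\mathcal C$ of $M\le n$ disjoint cubes in $[0,1]^d$. Put $L=\log n$, $R=\lceil L\rceil$, and $K=\lceil L^2\rceil$. Split the sample into $3R+2$ folds of size $n_0$, and set $\epsilon=L^2/n_0\asymp L^3/n$. One fold is reserved for choosing $\mathcal C$. We write $\mathbb E_n$ for the average over the fold in use. Throughout, $n$ is sufficiently large.

### 4.1 Candidate Neighborhoods

Let $\mathcal P$ be the polynomials on $\mathbb R^d$ of degree at most $D$ with integer coefficients in $[-n^2,n^2]$. A polynomial $P$ gives the point $x$ the *label* $\lfloor P(x)\rfloor$. All labels lie in $\mathcal I=\{-J,\dots,J-1\}$, where $J$ is the power of two in $[n^3,2n^3)$. A *level* is a power of two in $[n^{-4},1]$.

For each $c\in\mathcal C$ and $P\in\mathcal P$, compute the volumes of the bins $c\cap\{\lfloor P\rfloor=j\}$ to accuracy $n^{-4}/4$. A *tile* is a tuple $T=(c,P,I,u)$ such that:

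- $I$ is a dyadic interval of $\mathcal I$, $u$ is a level, and $u|I|\ge\epsilon$;
- the computed volume of every bin with $j\in I$ lies in $[3u/4,9u/4]$.

The tile has label map $\varphi_T=\lfloor P\rfloor$, region $R_T=c\cap\{\varphi_T\in I\}$, and *type* $(I,u)$. Its bins have volumes in $[u/2,5u/2]$. Hence every $f:I\to\mathbb R$ satisfies

$$\|f\circ\varphi_T\|_{R_T}^2\asymp\|f\|_{I,u}^2:=u\sum_{j\in I}f(j)^2.\tag{1}$$

Two tiles of the same type propose a set of pairs, namely their units with equal labels.

### 4.2 Subgroup Checks

Let $T'$ be a tile of type $(I,u)$ and let $f:I\to\mathbb R$ be the current estimate of the link. For every $Q\in\mathcal P$, sign $\sigma$, power of two $1\le r\le J$, and interval $H\subset I$, put

$$E=\{x\in R_{T'}:\ \varphi_{T'}(x)\in H,\ \ r\le\sigma(\lfloor Q(x)\rfloor-\varphi_{T'}(x))<2r\}.\tag{2}$$

If $Q$ is the correct score, all units in $E$ are mislabeled by about $r$ in the same direction.

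Cut $H$ into consecutive windows $W_1,\dots,W_N$ of $Kr$ labels and a shorter remainder. Call $p$ *interior* if $4\le p\le N-3$. Let $\bar f_p$ be the mean of $f$ on $W_p$, and put $\widehat\omega_p=\bar f_{p+2}-\bar f_{p-2}$ for interior $p$. The family of *check sets* $\mathcal S(T',f)$ consists of all sets

$$E\cap\{\lfloor Q\rfloor\in H'\}\qquad\text{and}\qquad E\cap\Big\{\varphi_{T'}\in\bigcup_{p\text{ interior}:\ \widehat\omega_p>z}W_p\Big\},\tag{3}$$

where $H'\subset\mathcal I$ is an interval and $z\ge0$. Sets of the second kind collect the places where the current link rises fastest. There are polynomially many check sets.

### 4.3 REPAIR Second Stage

Let $\Psi$ be the functions $\psi$ on $\mathcal I$ that, on each of $s(\psi)$ intervals, equal $q(j/n)/n$ clipped to $[-1,1]$. On each interval, $q$ is a univariate polynomial of degree at most $D$ with integer coefficients in $[-n^2,n^2]$.

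For every *anchor* tile $T$ of type $(I,u)$ and every $k\le M$, start from $f=0$. Repeat the following steps $R$ times, with a new fold for each step. All anchors use the same folds.

1. **Reference.** Cut $I$ into the shortest dyadic blocks $B$ with $u|B|\ge\epsilon$. Let $y(j)$ be the mean pseudo-outcome of the units in $R_T$ whose label lies in the block of $j$, or zero if there are none.
2. **Re-pair.** For each tile $T'$ of the same type, compute
$$\operatorname{disc}(T')=\max_{S\in\mathcal S(T',f)}\frac{|\mathbb E_n[\mathbf 1_S(Z-y\circ\varphi_{T'})]|}{\sqrt{\mathbb E_n\mathbf 1_S+\epsilon}}.$$
Keep the tile of least discrepancy in each cube, and select the best $k$ of these. Discard the run if fewer than $k$ exist.
3. **Refit.** Let $U$ be the union of the selected regions, with label map $\varphi$. Replace $f$ by a minimizer over $\Psi$ of $\mathbb E_n[\mathbf 1_U(Z-\psi\circ\varphi)^2]+\epsilon s(\psi)$.

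The refit gives paired units equal predictions, as a graph penalty of infinite strength would. Call the last iterate $f_{T,k}$.

Finally, in each cube choose a polynomial, tiles of that polynomial with disjoint intervals, and a count $k$ for each tile. Predict $f_{T,k}\circ\varphi_T$ on each chosen region and zero elsewhere. Make this choice on a new fold by minimizing squared loss plus $\epsilon$ times the number of tiles. The resulting function is $\widehat f$.

## 5 Updated Pair Selection and CATE Risk

We first bound the effect mismatch along accepted pairs, and then the risk of the final fit. Constants depend only on $d,D,\Lambda,q_0,\beta,\gamma$. An event holds *with overwhelming probability* if it fails with probability at most $e^{-c_0L^2}$ for a constant $c_0>0$.

### 5.1 From Current-Fit Error to Selected-Pair CATE Variation

**Lemma 1 (Contraction).** *Let $T'$ be a tile of type $(I,u)$, let $Q\in\mathcal P$, let $\theta:\mathbb Z\to[-1,1]$ be nondecreasing, and let $f:I\to\mathbb R$ be arbitrary. Put $\Delta=\theta\circ\lfloor Q\rfloor-\theta\circ\varphi_{T'}$. Suppose that $\eta\ge n^{-1/2}$ and*

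$$\Big|\int_S\Delta\,d\nu\Big|\le\eta\sqrt{\nu(S)}\qquad\text{for all }S\in\mathcal S(T',f).\tag{4}$$

*Then*

$$\|\Delta\|_{R_{T'}}^2\le C\Big\{KL^3\eta^2+\frac LK\|f-\theta\|_{I,u}^2\Big\}.\tag{5}$$

Appendix A.2 contains the proof. The function $\Delta$ compares a unit's effect with the effect at the label it was assigned, so the left side plays the role of NEAR's selected-edge variation. The current error enters with the factor $CL/K\le C/L$. The reason is that $f$ only has to locate each rise of the link to within $K$ times the misalignment being tested.

### 5.2 Out-of-Sample CATE Risk

**Theorem 1 (Oracle inequality in polynomial time).** *Under Assumption 1, REPAIR uses at most $n^{C}$ arithmetic operations, with $C=C(d,D)$. Fix any polynomials $P_c\in\mathcal P$ for $c\in\mathcal C$, any nondecreasing $\theta:\mathbb Z\to[-1,1]$, and any $\psi\in\Psi$. With overwhelming probability,*

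$$\sum_{c\in\mathcal C}\|\widehat f-m\|_c^2\le CL^{10}\Big\{M\max_{c\in\mathcal C}\|m-\theta\circ\lfloor P_c\rfloor\|_c^2+\max_{\mathcal I}|\theta-\psi|^2+\frac{M+s(\psi)}n\Big\}.\tag{6}$$

Appendix A.4 contains the proof. The link is paid for once, however many cubes share it. Exhaustive least squares achieves the same parameter count by searching $|\mathcal P|^M$ assignments of scores. REPAIR avoids this search and needs no initial estimate.

## 6 Minimax Rates and the Oracle Graph

The lower bounds below apply to all estimators, even in a randomized trial with uniform covariates.

**Theorem 2 (Smooth links).** *Let Assumption 1 hold and $D\ge\max(\beta,\gamma)$. Run REPAIR on uniform partitions and choose the side length by validation. This polynomial-time estimator does not otherwise use $\beta$ or $\gamma$, and uniformly over $\mathcal T_{\beta,\gamma}$,*

$$\mathbb E\,\mathcal R(\widehat\tau)\le CL^{C}\big\{n^{-2\gamma/(2\gamma+1)}+n^{-2\beta/(2\beta+d)}+\zeta^2\big\}.$$

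*The minimax risk is at least a constant times the sum of the first two terms.*

**Theorem 3 (Links with jumps).** *Let Assumption 1 hold, let $D\ge\beta$, and put*

$$\alpha=\min\Big\{\frac{\beta}{\beta+d-1},\ \frac{\beta+1}{\beta+d+1},\ \frac23\Big\}.$$

*With the partition of Appendix A.6, which uses $\beta$, REPAIR runs in polynomial time and satisfies $\mathbb E\,\mathcal R(\widehat\tau)\le CL^C(n^{-\alpha}+\zeta^2)$ uniformly over $\mathcal T_{\beta,\mathrm{jump}}$. The minimax risk is at least a constant times $n^{-\alpha}$.*

Appendices A.5–A.7 contain the proofs.

**Table 1: The regimes of Theorem 3.**

| Smoothness of the score | Minimax risk, up to logarithms | Main difficulty |
|---|---|---|
| $1<\beta\le d-1$ | $n^{-\beta/(\beta+d-1)}$ | Locating one large jump |
| $d-1<\beta<2d-1$ | $n^{-(\beta+1)/(\beta+d+1)}$ | Locating many small jumps |
| $\beta\ge2d-1$ | $n^{-2/3}$ | Estimating the link |

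**When is the oracle matched?** The oracle faces a univariate regression, with rate $n^{-2\gamma/(2\gamma+1)}$ for smooth links and $n^{-2/3}$ for general monotone links. Suppose that the nuisance term is negligible. A learned graph then attains these rates up to logarithms if and only if $\beta\ge\gamma d$ and $\beta\ge2d-1$, respectively.

**Distant pairs are necessary.** Suppose that each prediction uses only units within distance $\rho$, where $n\rho^{d-1}\ge1$. The worst-case risk over $\mathcal T_{\beta,\gamma}$ is then at least a constant times $(n\rho^{d-1})^{-2\gamma/(2\gamma+1)}$, even when $g$ is known (Appendix A.7).

## 7 Conclusion

When a smooth score ranks treatment effects, effect neighborhoods can be learned at the minimax rate in polynomial time. Graph updates succeed because the current fit chooses which subgroups to check, while new outcomes decide which pairs to keep.

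**Limitations and future work.** The result is theoretical, and the exponent of the running time grows quickly with $d$ and $D$. The guarantee concerns our selection rule and does not cover repeated use of NEAR's mutual nearest-neighbor rule. We assume bounded outcomes and measure nuisance bias in the supremum norm. The logarithmic factors are not optimized. A faster search over local scores and an integrated nuisance bound remain open.

## A Proofs and Risk Analysis

We record two standard tools, prove the contraction and the oracle inequality, and then derive the rates. Each probability statement is conditional on the earlier folds. An intersection of polynomially many overwhelming events is overwhelming.

### A.1 Bin volumes and penalized selection

**Lemma 2 (Bin volumes).** *There is $C=C(d,D)$ with the following property. For every cube $c$, polynomials $P,Q$ of degree at most $D$, reals $a<a'$, and $w>0$, the integers $j$ with*

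$$w\le\operatorname{vol}\{x\in c:\ j\le P(x)<j+1,\ j+a\le Q(x)<j+a'\}<2w$$

*form at most $C$ intervals.*

*Proof.* Treat $j,a,a'$, the cube, and the coefficients as real parameters. The displayed sets are bounded fibers of one semialgebraic family. The fiber volume of such a family is a polynomial in globally subanalytic functions of the parameters and their logarithms (Comte et al., 2000). It is therefore definable in the structure $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal (van den Dries & Miller, 1994). In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components (van den Dries, 1998, Chapter 3). Apply this to the set of real $j$ satisfying the inequalities. □

**Lemma 3 (Penalized selection).** *Fix a set $U$ and a family of functions with values in $[-1,1]$ and integer sizes $s(f)\ge1$, with at most $n^{Cs}$ functions of size $s$. If $\widetilde f$ minimizes $\mathbb E_n[\mathbf 1_U(Z-f)^2]+\epsilon s(f)$, then with overwhelming probability*

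$$\|\widetilde f-m\|_U^2\le3\inf_f\{\|f-m\|_U^2+\epsilon s(f)\}.$$

*Proof.* The variable $\xi_f=\mathbf 1_U\{(Z-f)^2-(Z-m)^2\}$ has $|\xi_f|\le4$, mean $\|f-m\|_U^2$, and $\mathbb E\xi_f^2\le16\mathbb E\xi_f$. Bernstein's inequality gives $|\mathbb E_n\xi_f-\mathbb E\xi_f|\le\{\mathbb E\xi_f+\epsilon s(f)\}/2$ except with probability $2e^{-c_0L^2s(f)}$. Take a union bound and compare the objectives of $\widetilde f$ and $f$. □

### A.2 Selected-pair CATE variation

*Proof of Lemma 1.* Write $\varphi=\varphi_{T'}$. We treat the points where $\lfloor Q\rfloor>\varphi$, so that $\Delta\ge0$. The other sign follows by reversing the labels and negating $\theta$ and $f$. This preserves the interior windows and the values $\widehat\omega_p$.

**Step 1: decomposition.** For each power of two $r$, let $E_r=R_{T'}\cap\{r\le\lfloor Q\rfloor-\varphi<2r\}$. Group the labels $j\in I$ by the level $w$ for which

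$$w\le\operatorname{vol}(E_r\cap\{\varphi=j\})<2w.\tag{7}$$

Labels without such a level account for volume at most $2J\cdot2n^{-4}\le8/n$, so they contribute at most $C\eta^2$ to $\|\Delta\|^2_{E_r}$. By Lemma 2, the other labels form $O(L)$ disjoint intervals $H$, each with a single level $w\le5u/2$.

Fix $r$ and one such $H$. Put $E=E_r\cap\{\varphi\in H\}$ and $\delta_H^2=u\sum_{j\in H}(f(j)-\theta(j))^2$. It suffices to prove

$$\|\Delta\|_E^2\le C\{KL\eta^2+\delta_H^2/K\}.\tag{8}$$

Summing (8) over $H$ and over the $O(L)$ values of $r$ gives (5).

**Step 2: short intervals.** Let $B\subset H$ be an interval of at most $r$ labels, with largest element $t$. On $E\cap\{\varphi\in B\}$ we have $\varphi\le t<\lfloor Q\rfloor$. There, $\Delta$ is the sum of the nonnegative functions

$$\Delta_1=\theta\circ\lfloor Q\rfloor-\theta(t),\qquad\Delta_2=\theta(t)-\theta\circ\varphi.$$

By monotonicity, each set $S=E\cap\{\varphi\in B,\ \Delta_i>z\}$ is a check set of the first kind in (3). Thus (4) gives $z\nu(S)\le\eta\sqrt{\nu(S)}$, and $\nu(S)\le\min(1,\eta^2/z^2)$. Integrating $2z\,\nu(S)$ over $0<z\le2$ yields

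$$\|\Delta\|^2_{E\cap\{\varphi\in B\}}\le CL\eta^2.$$

The labels of $H$ outside the interior windows are covered by $O(K)$ such intervals. They contribute at most $CKL\eta^2$.

**Step 3: interior windows.** Put $v=wr$, $G_p=E\cap\{\varphi\in W_p\}$, and $x_p=\int_{G_p}\Delta\,d\nu$. Let $\bar\theta_p$ be the mean of $\theta$ on $W_p$. For interior $p$, put $\omega_p=\bar\theta_{p+2}-\bar\theta_{p-2}$.

On an interior $G_p$, both $\varphi$ and $\lfloor Q\rfloor$ lie in $W_p\cup W_{p+1}$, because $K\ge2$. Hence $0\le\Delta\le\omega_p$ there. The interior windows therefore contribute at most

$$V_0=\sum_{p\text{ interior}}x_p\omega_p.$$

At label $j$ we have $\theta(j+r)-\theta(j)\le\Delta\le\theta(j+2r)-\theta(j)$. Use (7) and sum over $j$. The upper sum over $W_p$ telescopes to $2r$ differences between values of $\theta$ on $W_{p+1}$ and $W_p$. The lower sum over $W_{p-3}\cup\dots\cup W_{p+2}$ telescopes to $r$ differences between values on $W_{p+3}$ and $W_{p-3}$. For interior $p$, this gives

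$$x_p\le4\Lambda v\omega_p,\qquad v\omega_p\le\Lambda\sum_{p'=p-3}^{p+2}x_{p'}.\tag{9}$$

Each $G_p$ is a check set of probability at most $2\Lambda Kv$, so $x_p^2\le CKv\eta^2$. Apply this to the at most six noninterior windows, and put $V=V_0+K\eta^2$. The first inequality in (9), followed by the second, gives

$$\sum_{p=1}^Nx_p^2\le CvV,\qquad v\|\omega\|_2^2\le CV.\tag{10}$$

Each window has $Kr$ labels, so Jensen's inequality gives

$$v\|\widehat\omega-\omega\|_2^2\le4wr\sum_p(\bar f_p-\bar\theta_p)^2\le C\delta_H^2/K.\tag{11}$$

**Step 4: the checks chosen by $f$.** Apply (4) to the sets of the second kind in (3). With all sums over interior $p$,

$$\sum_px_p(\widehat\omega_p)_+=\int_0^\infty\sum_{p:\,\widehat\omega_p>z}x_p\,dz\le C\eta\sqrt{Kv}\int_0^\infty\sqrt{\#\{p:\widehat\omega_p>z\}}\,dz.$$

Let $a_1\ge a_2\ge\cdots$ be the positive entries of $\widehat\omega$. There are at most $2J$ of them. The last integral equals $\sum_ia_i(\sqrt i-\sqrt{i-1})$, which is at most $C\sqrt L\|\widehat\omega\|_2$ by Cauchy–Schwarz. Since $x_p\ge0$, (10) and (11) imply

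$$V_0\le\sum_px_p(\widehat\omega_p)_++\|x\|_2\|\omega-\widehat\omega\|_2\le C\eta\sqrt{KL}\Big(\sqrt V+\frac{\delta_H}{\sqrt K}\Big)+C\sqrt V\frac{\delta_H}{\sqrt K}.$$

Add $K\eta^2$ to both sides and absorb the factors $\sqrt V$ by Young's inequality. This gives $V\le C\{KL\eta^2+\delta_H^2/K\}$ and proves (8). □

### A.3 Concentration of the subgroup checks

Fix the comparators in Theorem 1, and put

$$\eta^2=\epsilon+\max_c\|m-\theta\circ\lfloor P_c\rfloor\|_c^2.$$

**Lemma 4 (Accuracy of the checks).** *Let the anchor be $T=(c,P_c,I,u)$. In each round, the following holds with overwhelming probability. For every tile $T'$ of the same type and every $S\in\mathcal S(T',f)$, we have $\mathbb E_n\mathbf 1_S+\epsilon\asymp\nu(S)+\epsilon$ and*

$$\Big|\mathbb E_n[\mathbf 1_S(Z-y\circ\varphi_{T'})]-\int_S(m-\theta\circ\varphi_{T'})\,d\nu\Big|\le C\eta\sqrt{\nu(S)+\epsilon}.$$

*Proof.* The check sets are determined by earlier rounds, so it suffices to treat one fixed $S$. On each reference block $B$, let $\bar y=\mathbb E[Z\mid X\in R_T,\varphi_T(X)\in B]$. We bound three errors.

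First, Jensen's inequality gives

$$\|\bar y-\theta\|_{I,u}^2\le C\|m-\theta\circ\varphi_T\|_{R_T}^2+C\sum_Bu|B|(\operatorname{osc}_B\theta)^2\le C\eta^2.$$

For the last step, the oscillations vanish if blocks are single labels. Otherwise $u|B|<2\epsilon$, and the oscillations sum to at most two. By (1) and Cauchy–Schwarz, $|\int_S(\bar y-\theta)\circ\varphi_{T'}\,d\nu|\le C\eta\sqrt{\nu(S)}$.

Second, each anchor block has probability at least $u|B|/(2\Lambda)\ge\epsilon/(2\Lambda)$. With overwhelming probability it contains $n_B\ge n_0u|B|/(4\Lambda)$ units. Put $S_B=S\cap\{\varphi_{T'}\in B\}$, so that $\nu(S_B)\le Cu|B|$. Given the block memberships, $\int_S(y-\bar y)\circ\varphi_{T'}\,d\nu$ is a weighted sum of independent, centered, bounded variables. Its squared weights sum to

$$\sum_B\nu(S_B)^2/n_B\le C\nu(S)/n_0.$$

Hoeffding's inequality bounds its absolute value by $C\sqrt{\epsilon\nu(S)}$ with overwhelming probability.

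Third, condition on $y$. The variable $\mathbf 1_S(Z-y\circ\varphi_{T'})$ is bounded by two and has second moment at most $4\nu(S)$. Bernstein's inequality bounds its sampling error by $C\sqrt{\epsilon(\nu(S)+\epsilon)}$ with overwhelming probability. It also gives $|\mathbb E_n\mathbf 1_S-\nu(S)|\le(\nu(S)+\epsilon)/2$. Adding the three errors proves the lemma. □

### A.4 The oracle inequality

*Proof of Theorem 1.* **Ideal tiles.** In each cube, group the labels of $P_c$ by the level $u$ for which the bin volume lies in $[u,2u)$. By Lemma 2 with $Q=P=P_c$, each group consists of $O(1)$ intervals, hence of $O(L)$ disjoint dyadic intervals. Discard those with $u|I|<\epsilon$. The rest define tiles, which we call *ideal*. Each cube has $O(L^2)$ ideal tiles, and they miss probability at most $CL^2\epsilon$ in that cube. Distinct ideal tiles of the same type lie in distinct cubes.

**One round.** Fix an ideal anchor $T$ of type $(I,u)$, and let $k$ be the number of ideal tiles of this type. Let $\delta_t=\|f-\theta\|_{I,u}$ after $t$ rounds of the run $(T,k)$.

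By Lemma 4 and Cauchy–Schwarz, all $k$ ideal tiles have discrepancy at most $C\eta$. So does every selected tile $T'$. A second use of Lemma 4 gives, for each of its check sets,

$$\Big|\int_S(m-\theta\circ\varphi_{T'})\,d\nu\Big|\le C\eta\sqrt{\nu(S)+\epsilon}.$$

We may drop $\epsilon$ on the right. Indeed, if $\nu(S)<\epsilon$, the left side is at most $2\nu(S)\le2\eta\sqrt{\nu(S)}$.

Let $c'$ be the cube of $T'$. Replacing $m$ by $\theta\circ\lfloor P_{c'}\rfloor$ changes the integral by at most $\eta\sqrt{\nu(S)}$. Lemma 1 therefore applies with $Q=P_{c'}$ and $C\eta$ in place of $\eta$. It yields

$$\|m-\theta\circ\varphi_{T'}\|_{R_{T'}}^2\le C\{L^5\eta^2+\delta_t^2/L\}.\tag{12}$$

Let $s_I$ be the number of pieces of $\psi$ that meet $I$. Some member of $\Psi$ with $s_I$ pieces agrees with $\psi$ on $I$. Use it as the comparator in Lemma 3 for the refit. Applying (1) on each of the $k$ selected regions gives

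$$k\delta_{t+1}^2\le C\{k\|\psi-\theta\|_{I,u}^2+\epsilon s_I+\|m-\theta\circ\varphi\|_U^2\}.$$

Together with (12), this is the recursion

$$\delta_{t+1}^2\le\frac CL\delta_t^2+C\Big\{L^5\eta^2+\|\psi-\theta\|_{I,u}^2+\frac{\epsilon s_I}k\Big\}.$$

We have $\delta_0^2\le u|I|\le1$, and $C/L\le e^{-2}$ for large $n$. After $R$ rounds,

$$\|f_{T,k}-\theta\|_{I,u}^2\le C\Big\{L^5\eta^2+\|\psi-\theta\|_{I,u}^2+\frac{\epsilon s_I}k\Big\}.\tag{13}$$

**Summation.** Sum (13) over the $O(ML^2)$ ideal tiles. Their regions are disjoint, so $\sum u|I|\le1$. Each type occurs $k$ times, which cancels the denominator in the last term. A breakpoint of $\psi$ lies inside $O(L)$ dyadic intervals, and there are $O(L)$ levels. The sum of $s_I$ over the types that occur is therefore at most $CL^2(M+s(\psi))$.

Consequently, the predictor assembled from the ideal tiles has total squared distance from $m$ at most

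$$C\{L^7M\eta^2+\max_{\mathcal I}|\psi-\theta|^2+L^2\epsilon s(\psi)\}.$$

This includes the missed regions. Apply Lemma 3 in each cube, with size one plus the number of tiles. The final selection changes the bound only by a constant factor. Since $\epsilon\asymp L^3/n$, (6) follows.

**Running time.** An axis-parallel line meets a bin in $O(D+1)$ intervals. Replacing one coordinate at a time by a grid of mesh $n^{-5}$ thus computes its volume with error $O(n^{-5})$. The numbers of tiles, runs, and check sets are polynomial in $n$. The refit is a dynamic program over breakpoints, with polynomially many choices for each piece. For each cube and polynomial, the final selection is a dynamic program on the dyadic tree of labels, as in Donoho (1997). □

### A.5 Upper bound for smooth links

Extend $h$ as a constant on each side of $[-1,1]$, and put $\theta(j)=h(j/n)$. On a cube $c$ of side $\ell$, take a Taylor polynomial of $g$ of degree $\lceil\beta\rceil-1$, multiply it by $n$, and round its coefficients. This gives $P_c\in\mathcal P$ with

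$$\sup_c\big|\lfloor P_c\rfloor/n-g\big|\le C(\ell^\beta+1/n).\tag{14}$$

Since $h$ is Lipschitz, $\|m-\theta\circ\lfloor P_c\rfloor\|_c^2\le C\ell^d(\ell^{2\beta}+n^{-2}+\zeta^2)$. Piecewise Taylor approximation of $h$ gives $\psi\in\Psi$ with $s+2$ pieces and $\max|\theta-\psi|\le C(s^{-\gamma}+1/n)$. With $M=\ell^{-d}$, the right side of (6) is at most

$$CL^{10}\{\ell^{2\beta}+s^{-2\gamma}+(\ell^{-d}+s)/n+\zeta^2\}.$$

Take $\ell\asymp n^{-1/(2\beta+d)}$ and $s\asymp n^{1/(2\gamma+1)}$. By Lemma 3, choosing among the dyadic side lengths on the reserved fold preserves the bound. Replacing $m$ by $\tau$ costs a constant factor and $C\zeta^2$. Predictions are bounded, so the failure event contributes $O(1/n)$ to the expectation. This proves the upper bound in Theorem 2. □

### A.6 Upper bound for links with jumps

**Geometry.** For a dyadic cube $c$ of side $\ell$, let $c^*$ be the union of the dyadic cubes of that side in $\mathbb R^d$ within distance $100d\ell$ of $c$. The gradient of $g$ is Hölder continuous and has length at least $1/4$. Hence there is a constant $\ell_0>0$ such that the following hold for $\ell\le\ell_0$.

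- Some partial derivative of $g$ is bounded away from zero on $c$. Integrating along that coordinate shows that the image of $\nu|_c$ under $g$ has density at most $C\ell^{d-1}$. In particular, $g(X)$ has bounded density.
- If $c^*\subset[0,1]^d$, it contains a dyadic cube of side $\ell$ on which $g\ge\sup_cg+\ell$, and one on which $g\le\inf_cg-\ell$. To find them, move $50d\ell$ from the center along and against the gradient there. This changes $g$ by more than $6d\ell$, whereas $g$ varies by at most $d\ell$ on a cube.

**Partition.** Put $\lambda_\ell=(\epsilon/\ell^{\beta+d-1})^{1/2}$. Starting from $[0,1]^d$, split a dyadic cube of side $\ell$ if $\lambda_\ell<1$ and at least one of the following holds:

1. $\ell>\ell_0$;
2. $c^*\not\subset[0,1]^d$;
3. on the reserved fold, the means of $Z$ over two dyadic cubes of side $\ell$ in $c^*$ differ by more than $3\lambda_\ell$.

Run REPAIR separately on the leaves of each side length. Every leaf satisfies $\ell^{\beta+d-1}\ge\epsilon/C\ge1/n$, so there are at most $n$ leaves.

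When $\lambda_\ell<1$, we have $\ell^d>\epsilon$. With overwhelming probability, every sample mean used above is then within $(\epsilon/\ell^d)^{1/2}\le\lambda_\ell$ of its population value. We work on this event.

**Error on a leaf.** Let $o_c$ be the oscillation of $h$ on $[\inf_cg-\ell,\sup_cg+\ell]$. Every leaf satisfies $o_c\le5\lambda_\ell+2\zeta$. This is immediate if $\lambda_\ell\ge1$. Otherwise it follows from monotonicity and the two cubes found above.

Use $\theta$ and $P_c$ from Appendix A.5. The error in (14) is at most $a=C\ell^\beta$, and $a\le\ell$ if $\ell_0$ is small enough. The density bound gives

$$\|\tau-\theta\circ\lfloor P_c\rfloor\|_c^2\le C\ell^{d-1}\int_{\inf_cg}^{\sup_cg}\{h(t+a)-h(t-a)\}^2dt\le C\ell^{\beta+d-1}o_c^2.$$

The last step holds because the increment is at most $o_c$ and has integral at most $2ao_c$. Thus $\|m-\theta\circ\lfloor P_c\rfloor\|_c^2\le C(\epsilon+\ell^d\zeta^2)$.

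Rounding $\theta$ to multiples of $\lceil n^{2/3}\rceil/n$ and clipping gives $\psi\in\Psi$ with $O(n^{1/3})$ pieces and uniform error $O(n^{-1/3})$. Sum (6) over the $O(L)$ side lengths. If there are $M_*$ leaves, then with overwhelming probability

$$\mathcal R(\widehat\tau)\le CL^{11}\{M_*\epsilon+n^{-2/3}+\zeta^2\}.\tag{15}$$

**Number of leaves.** It suffices to count split cubes. There are $O(1)$ with $\ell>\ell_0$. If $\lambda_\ell<4\zeta$, the number of all cubes of side $\ell$ is at most $\lambda_\ell^2/\epsilon\le16\zeta^2/\epsilon$.

Suppose now that $\ell\le\ell_0$ and $4\zeta\le\lambda_\ell<1$. Rule 2 splits $O(\ell^{1-d})$ cubes. A split under rule 3 requires $\tau$ to oscillate by at least $\lambda_\ell/2$ on $c^*$. Since $g(X)$ has bounded density,

$$\sum_{c:\ c^*\subset[0,1]^d}\operatorname{osc}_{c^*}\tau\le\ell^{-d}\int\{h(g(x)+C\ell)-h(g(x)-C\ell)\}\,dx\le C\ell^{1-d}.$$

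So at most $C\min(\ell^{-d},\ell^{1-d}/\lambda_\ell)$ cubes of this side are split. Their contribution to $M_*\epsilon$ is at most

$$C\min\{\epsilon\ell^{-d},\ \sqrt\epsilon\,\ell^{(\beta-d+1)/2}\}.$$

If $\beta\le d-1$, the constraint $\ell^{\beta+d-1}>\epsilon$ bounds the second expression by $\epsilon^{\beta/(\beta+d-1)}$. If $\beta>d-1$, the expressions cross at $\ell=\epsilon^{1/(\beta+d+1)}$, and their minimum is at most $\epsilon^{(\beta+1)/(\beta+d+1)}$. Summing over side lengths and substituting in (15) proves the upper bound in Theorem 3. □

### A.7 Lower bounds

Let $X$ be uniform, let $A$ be an independent fair coin, and let $Y\in\{-1,1\}$ have conditional mean $(A-\tfrac12)\tau(X)$. The Kullback–Leibler divergence between the samples generated by $\tau$ and $\tau'$ is at most $Cn\int(\tau-\tau')^2$.

We use Assouad's lemma in the following form (Tsybakov, 2009, Section 2.7). Suppose that a class contains all combinations of $N$ perturbations with disjoint supports, each of squared norm comparable to $1/n$. Then its minimax risk is at least a constant times $N/n$. All bumps below are rescalings of a fixed nonnegative smooth function, positive at its center and multiplied by a small constant.

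**The link.** Take $g(x)=x_1$. Add bumps of width $w\asymp n^{-1/(2\gamma+1)}$ and height $w^\gamma$ to $h(t)=t/2$. Because $\gamma\ge1$, the link stays nondecreasing. There are $N\asymp1/w$ perturbations, which gives $n^{-2\gamma/(2\gamma+1)}$. The score is fixed, so this bound also applies to the oracle. With $\gamma=1$, it gives $n^{-2/3}$ for $\mathcal T_{\beta,\mathrm{jump}}$.

**The score.** Take $h(t)=t$, and let $g$ be a sum of bumps of width $\ell\asymp n^{-1/(2\beta+d)}$ and height $\ell^\beta$. Here $N\asymp\ell^{-d}$, which gives $n^{-2\beta/(2\beta+d)}$. This completes the proof of Theorem 2.

**The jumps.** Let $h$ have $q$ jumps of height $1/q$, at the points $(i-\tfrac12)/(2q)$ for $1\le i\le q$. Start from $g(x)=x_1/2$. Along each of the $q$ jump hyperplanes, center disjoint cubes of side $\ell\le1/q$. In each cube, optionally add to $g$ a bump of height $\ell^\beta$. For a small enough constant, every such score has $\|g\|_{C^\beta}\le1$ and $\partial_1g\ge1/4$, and each bump moves only its own jump surface.

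One bump changes $\tau$ by $1/q$ on a set of volume comparable to $\ell^{\beta+d-1}$. There are $N\asymp q\ell^{1-d}$ bumps. The minimax risk is therefore at least a constant times $q\ell^{1-d}/n$ whenever $q^{-2}\ell^{\beta+d-1}\asymp1/n$. The choice $q=1$ gives $n^{-\beta/(\beta+d-1)}$. The choice $q=1/\ell$ gives $n^{-(\beta+1)/(\beta+d+1)}$. This completes the proof of Theorem 3.

**Local estimators.** Use the link construction with $w\asymp(n\rho^{d-1})^{-1/(2\gamma+1)}$, and include each bump independently with probability one half. For the units within distance $\rho$ of $x$, switching the bump that covers $x$ has divergence at most $Cnw^{2\gamma+1}\rho^{d-1}\le C$. The two-point bound makes the average squared error at $x$ at least a constant times the squared value of that bump at $x$. Integrating over $x$ gives a constant times $w^{2\gamma}$, as claimed in Section 6. □
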